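# Learning Sylvester Graphical Models from One Ill-Conditioned Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sylvester graphical model describes an array as the response of a Kronecker sum of sparse positive definite matrices to white noise. Its motivating example, the discrete Poisson equation, has a diverging condition number $\kappa$, yet the existing theory requires bounded $\kappa$ and many samples. We determine how much ill-conditioning a single Gaussian data matrix can tolerate. Suppose that the two factors have at most $d$ nonzero entries per row, and that their edge weights and mean diagonals are bounded below relative to their largest absolute row sum. Suppose also that the shorter side $n$ of the matrix exceeds a fixed polynomial in $d$, in the inverses of these bounds, and in the logarithm of the matrix size. Then both graphs can be recovered exactly in polynomial time if $\log\kappa\le \log^2 n/(320\log d)$. This is sharp up to the constant: for square matrices and $d\ge12$, no estimator succeeds on the whole class with $\log\kappa\le 23\log^2 n/\log d$, even if all edge weights are at least $1/(50d)$. The obstruction is the trace ambiguity of the Kronecker sum. When the traces of the factors are known, exact recovery is possible for every $\kappa$. The recovery results extend to tensors of any order and to any number of samples.

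## 1 Introduction

Multiway data often come with very few replicates, so their dependence structure has to be learned from repetition within one array. Kronecker models make this possible. Single-sample guarantees are known for sparse Kronecker product precision matrices (Zhou, 2014) and for the Kronecker sum model of Kalaitzis et al. (2013) and Greenewald et al. (2019), in both cases under eigenvalue bounds.

Wang, Jang and Hero (2020) proposed a generative alternative in which the array solves a Sylvester equation with a white-noise source. The factors can then be read as discretized differential operators. Their consistency statements for the SyGlasso estimator assume bounded eigenvalues, incoherence, a known diagonal, and a number of samples that grows with the dimensions. They ask whether the diagonal assumption can be dropped, whether faster rates and operator norm convergence hold, and whether the model can identify separable elliptic equations. Wang and Hero (2021) develop the connection with the Poisson equation and state a guarantee of the same type. On an $n\times n$ grid, however, the Poisson operator has condition number of order $n^2$, so it lies outside this theory.

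**Learning without eigenvalue bounds:** For Kronecker products, a group action removes the condition number (Franks et al., 2021; He and Cheng, 2026). Kronecker sums lack this invariance. For general sparse Gaussian graphical models, Misra et al. (2020) avoid the condition number by a search whose running time has the degree in the exponent. Kelner et al. (2020) obtain fixed polynomial time for attractive and walk-summable models. Chen and Sanz-Alonso (2024) estimate ill-conditioned elliptic precision matrices when the geometry is known. Closest in form to the Sylvester model, Rayas et al. (2022) estimate a sparse square root of a precision matrix by a convex likelihood, under incoherence and bounds on inverse matrices. These last four works use a growing number of independent samples.

**A threshold for one sample:** We show that, for sparse factors with nondegenerate diagonals and edge weights, one matrix determines both graphs up to a quasi-polynomial condition number, $\exp(\Theta(\log^2 n/\log d))$, and in general no further. Below this threshold we need neither incoherence nor any knowledge of the diagonal, and we obtain consistency in operator norm. The Poisson equation is covered. Above the threshold, knowledge of the two traces restores recovery at every condition number.

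### Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest modulus of an entry, and $\|\cdot\|_{\rm col}$ for the largest $\ell_1$ norm of a column. For a $q\times q$ matrix $D$, put
$$\tau(D)=q^{-1}\operatorname{tr}D,\qquad \|D\|_{\rm av}=\Big(q^{-1}\sum_j\|De_j\|_1^2\Big)^{1/2}.$$
The operator $B_1\otimes B_2$ maps a matrix $Y$ to $B_1YB_2^T$, and $B_1\oplus B_2=B_1\otimes I+I\otimes B_2$. A scalar added to a matrix stands for that multiple of the identity. The graph of a symmetric matrix is its off-diagonal support. The letter $C$ denotes absolute constants.

## 2 The Model and the Estimators

We observe one matrix $X\in\mathbb R^{p\times q}$ that solves
$$\Psi X+X\Phi=Z, \tag{1}$$
where $Z$ has independent $\mathcal N(0,1)$ entries and $\Psi,\Phi$ are symmetric positive definite. With $A=\Psi\oplus\Phi$, the precision matrix of $X$ is $A^2$. Put
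$$m=pq,\qquad n=\min(p,q),\qquad \nu=\max(p,q),\qquad \kappa=2/\lambda_{\min}(A).$$
Our methods exploit one fact. However large $X$ is, the two terms $\Psi X$ and $X\Phi$ each have covariance at most $I$, because $\Psi\otimes I$ and $I\otimes\Phi$ are positive and commute.

**Remark:** We do not use the SyGlasso pseudolikelihood. At the truth, its expected derivative in an off-diagonal direction $G$ is $\operatorname{tr}(GA^{-1})$, which is in general nonzero.

### 2.1 Estimation with known traces

**The pilot.** We replace the Gram matrices by their resolvents
$$V=(I+XX^T/\nu)^{-1},\qquad W=(I+X^TX/\nu)^{-1}.$$
With $t=n^{-1/14}$ and trace bounds $a,b$, we solve
$$\begin{aligned}\min\quad&\nu\langle I-V,B_1\rangle+\nu\langle I-W,B_2\rangle+\operatorname{tr}\big[(V\otimes W)(B_1\oplus B_2+t)^{-1}\big]\\ \text{subject to}\quad&B_k\succeq0,\quad\|B_k\|_{\rm col}\le1,\quad\tau(B_1)\le a,\quad\tau(B_2)\le b.\end{aligned}\tag{2}$$
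The stationarity equations of (2) are a regularized form of the Dyson equation for Gram matrices (Alt et al., 2017). The idea of estimating variances by inverting that equation appears in Landa and Kluger (2023). Here the eigenbases are unknown and the variances are unbounded.

**The nodewise step.** The pilot is accurate only on average over nodes. The procedure $\mathrm{Rows}(U,\hat F,R,\epsilon)$ uses such an estimate $\hat F$ of one factor to estimate every row of the other from a data matrix $U$. Define
$$\|c\|_U=\max\big(\|c\|_1,\ \|U^Tc\|_\infty/R\big),\qquad \hat M_k=q^{-1}U\hat F^kU^T,\qquad\hat\tau_k=\tau(\hat F^k).$$
For each node $i$, solve over $c_0,c_1,c_2\in\mathbb R^p$:
$$\begin{aligned}\min\quad&\tfrac12\|c_0\|^2-(\hat\tau_2c_2+2\hat\tau_3c_1)_i\\ \text{subject to}\quad&\|c_j\|_U\le200\quad(j=0,1,2),\\ &\sup_{\|e\|_U\le1}\big(c_2^T\hat M_k+2c_1^T\hat M_{k+1}+c_0^T\hat M_{k+2}-\hat\tau_kc_0^T\big)e\le C_1\epsilon\quad(k=2,3).\end{aligned}\tag{3}$$
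Collect the optimal vectors $c_0$ as columns, delete the entries of modulus at most $C_2(R^2\epsilon)^{1/4}$, and symmetrize to obtain $\hat T$. Here $C_1,C_2$ are absolute constants. The output is
$$\hat P=\big[(\hat\tau_2\hat T+\hat\tau_3^2)_+^{1/2}-\hat\tau_3\big]/\hat\tau_2,$$
where $(\cdot)_+$ is the spectral positive part.

The constraints in (3) are score equations (Hyvärinen, 2005), imposed in the manner of Cai et al. (2011). The norm $\|\cdot\|_U$ admits only those combinations of rows in which the large part of the data cancels, so errors in $\hat F$ are not amplified.

> **Algorithm 1** (input: $X,d,a,b$)
>
> 1. Solve (2). Let $\hat F$ retain the $d$ entries of largest modulus in each column of $B_2$.
> 2. Set $\hat\Psi=\mathrm{Rows}(X,\hat F,\log m,n^{-1/120})$.
> 3. Obtain $\hat\Phi$ in the same way from $X^T$ and $B_1$.

### 2.2 Estimation with unknown traces

We try all traces on a grid and compare the results by the negative log-likelihood $\ell(B)=\frac12\|BX\|_F^2-\log\det B$, which is convex on $B\succ0$. This gives a good average estimate of $\Phi$ up to a shift. If some row of $X$ has many large entries, that row is nearly annihilated by $\Phi$ and reveals the shift. Otherwise $X$ can be clipped, and the shift is not needed. Let $\Lambda=n^{1/40}$, and call a row *heavy* if more than $qn^{-1/8}$ of its entries exceed $\Lambda$ in modulus.

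> **Algorithm 2** (input: $X,d,\theta$)
>
> 1. For each $(a,b)\in\{1/n,2/n,\dots,1\}^2$, run Algorithm 1 and threshold the off-diagonal entries at $\theta/2$. Discard runs that fail or that give a vertex of degree at least $d$.
> 2. For each remaining pair of graphs, minimize $\ell(B_1\oplus B_2)$ over $B_k\succeq0$ with $\|B_k\|_{\rm col}\le1$ and off-diagonal support in these graphs. Call the best fit $\check A=\check\Psi\oplus\check\Phi$, and put $\hat F=\check\Phi+1-\tau(\check\Phi)$.
> 3. If $X$ has a heavy row $x^T$, let $x_{(k)}$ be its $k$th largest modulus and $k_l=(10d)^l\lceil qn^{-1/4}\rceil$. Take the least $l\ge0$ with $x_{(k_l)}\le n^{1/8}x_{(k_{l+1})}$. Let $\hat\sigma$ be the median of $(x^T\hat F)_j/x_j$ over the $k_{l+1}$ entries of largest modulus. Set $\hat P=\mathrm{Rows}(X,\hat F-\hat\sigma,\log m,n^{-1/45})$.
> 4. Otherwise, clip the entries of $X$ to $[-\Lambda,\Lambda]$ to obtain $U$. Set $\hat P=\mathrm{Rows}(U,\hat F,2\Lambda,n^{-1/45}\Lambda^{-2})$.
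> 5. Obtain $\hat P'$ likewise from $X^T$ and $\check\Psi$. Output the graphs of $\hat P$ and $\hat P'$ thresholded at $\theta/2$. Output also $\hat A=\hat P\oplus\hat P'+s$, with $s$ chosen so that $\tau(\hat A)=\tau(\check A)$.

Program (2) is semidefinite, and linear programming duality turns (3) into a quadratic program of polynomial size. It suffices to solve (3) to additive accuracy $\epsilon$ and the other programs to additive accuracy $1$. Both algorithms therefore use a number of arithmetic operations polynomial in $m$ and $\log\kappa$, with an exponent that does not depend on $d$. This is what we mean by polynomial time.

## 3 Single Sample Properties

We use the following conditions, with $d\ge2$ and $\gamma,\theta\in(0,1]$.

**(A1 - Sparsity and scale)** Each factor is symmetric positive definite, has at most $d$ nonzero entries per row, and satisfies $\|\cdot\|_{\rm col}\le1$.

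**(A2 - Nondegenerate modes)** Each factor has mean diagonal $\tau(\cdot)\ge\gamma$.

**(A3 - Edge weights)** Every nonzero off-diagonal entry of each factor has modulus at least $\theta$.

Under (A1) and (A2), the condition number of $A$ lies between $\gamma\kappa$ and $\kappa$. None of the three conditions bounds $\kappa$. Put $L=d\log m/\gamma$. The three theorems have the following roles:

1. Theorem 3.1 gives recovery for every $\kappa$ when the traces are known.
2. Theorem 3.2 gives recovery without the traces for $\kappa$ below the threshold.
3. Theorem 3.3 shows that the threshold has the right order.

**Theorem 3.1.** *Assume (A1), (A2) and $n\ge L^C$. Let $a-\tau(\Psi)$ and $b-\tau(\Phi)$ lie in $[0,1/n]$. Then, for every $\kappa$, with probability at least $1-1/m$, Algorithm 1 satisfies*
$$\|\hat\Psi-\Psi\|+\|\hat\Phi-\Phi\|\le n^{-1/500}.$$
*If (A3) also holds and $n\ge(L/\theta)^C$, thresholding at $\theta/2$ recovers both graphs on the same event.*

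**Theorem 3.2.** *Assume (A1)–(A3) and $n\ge(L/\theta)^C$. With probability at least $1-1/m$, Algorithm 2 has the following properties.*

- *(Estimation) $\|\check A-A\|_F^2\le Cd(p+q)\log(m\kappa)$.*
- *(Exact recovery) If*
$$\log\kappa\le\frac{\log^2n}{320\log d},\tag{4}$$
*then both output graphs are correct and $\|\hat A-A\|\le n^{-1/200}$.*

Up to the logarithm, the first bound is the number of parameters that (A1) allows.

**Theorem 3.3.** *Let $d\ge12$, and let $p=q=n\ge\max(d,C)$ be a multiple of $3$. Consider all pairs $(\Psi,\Phi)$ that satisfy (A1)–(A3) with $\gamma=1/3$ and $\theta=1/(50d)$, and have*
$$\log\kappa\le\frac{23\log^2n}{\log d}.$$
*Every estimator of the graph of $\Psi$ based on $X$ is wrong with probability at least $1/2-C/n$ for some such pair. Likewise, every estimator of $A$ has operator norm error at least $1/25$ with probability at least $1/2-C/n$ for some such pair.*

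The general model of Wang, Jang and Hero (2020) has $N$ independent samples $X^s=A^{-1}Z^s$, where $A=\Psi_1\oplus\dots\oplus\Psi_K$, $K\ge2$, and $\Psi_k$ has size $m_k\ge2$. In this setting put $m=\prod_km_k$, $\kappa=K/\lambda_{\min}(A)$ and $n_*=Nm/\max_km_k$.

**Corollary 3.4.** *Let the $Z^s$ be standard Gaussian, let all factors satisfy (A1)–(A3), and let $n_*\ge(Kd\log(Nm)/(\gamma\theta))^C$. Suppose either that the traces of the factors are known or that $\log\kappa\le\log^2n_*/(C\log(Kd))$. Then, with probability at least $1-3/(Nm)$, a polynomial-time procedure recovers all $K$ graphs and returns $\check A$ with*
$$\|\check A-A\|_F^2\le CK^2d\Big(\sum_km_k\Big)\frac{\log(Nm\kappa)}{N}.\tag{5}$$

All proofs are in the Appendix.

## 4 Illustrations

**Elliptic equations:** Discretize $-\partial_x\alpha(x)\partial_x-\partial_y\beta(y)\partial_y$ on an $n\times n$ grid with Dirichlet boundary conditions. Let the coefficients take arbitrary values in a fixed interval $[\alpha_0,1]$ with $\alpha_0>0$; no smoothness is assumed. After scaling, (A1)–(A3) hold with $d=3$, $\gamma=\alpha_0/2$ and $\theta=\alpha_0/4$, and $\kappa$ is of order $n^2$. For large $n$, Theorem 3.2 therefore recovers both stencils from one realization, even if the rows and columns have been shuffled. It also estimates the grid values of $\alpha$ and $\beta$ with root mean square error $O(\sqrt{\log n/n})$.

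**The source of the threshold:** Suppose that $\Psi$ and $\Phi$ have unit near-null vectors $u$ and $v$, so that $X$ is dominated by a multiple of $uv^T$. Add $\sigma(I-uu^T)$ to $\Psi$ and subtract $\sigma(I-vv^T)$ from $\Phi$. This can create an edge. It affects only the row $u^TX$ and the column $Xv$, and small changes in $v$ and $u$ can absorb that effect. A sparse matrix can move all coordinates of its null vector undetectably if these coordinates decay by a power of $n$ at each level of a spanning tree. The tree needs about $\log n/\log d$ levels, so the required dynamic range is $\exp(\Theta(\log^2n/\log d))$. Step 3 of Algorithm 2 is the converse: with a smaller range, the decay must be slow at some level.

## 5 Discussion

For one Gaussian matrix under (A1)–(A3), the eigenvalue assumption of the earlier theory can be relaxed to a quasi-polynomial bound, and in general no further without side information. The trace ambiguity is usually treated as a matter of parametrization. Beyond the threshold, it prevents the recovery of edges that are identifiable in the population.

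Several limitations remain. The exponents in the operator norm bounds are small and the power in $n\ge(L/\theta)^C$ is large. We do not claim that either is optimal, or that the algorithms are practical as stated. The constants $1/320$ and $23$ are far apart. The lower bound concerns one matrix, and we do not know whether any restriction on $\kappa$ is needed when $N\ge2$ or $K\ge3$. Finally, the proofs use Gaussianity of the source.

## Appendix

- **A** analyzes the pilot and the nodewise step, and proves Theorem 3.1.
- **B** proves Theorem 3.2 and Corollary 3.4.
- **C** proves Theorem 3.3.

We write $x\lesssim y$ for $x\le L^Cy$, and "w.h.p." for probability at least $1-Cm^{-3}$. The exponent in the hypothesis $n\ge L^C$ is chosen last, so any fixed power of $n$ absorbs the factors hidden by $\lesssim$.

We use three standard facts about a standard Gaussian vector $z$ (Vershynin, 2018; Anderson, 1955). Each of the first two fails with probability at most $2e^{-s}$.

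- **Concentration.** If $f$ is $1$-Lipschitz, then $|f(z)-\mathbb Ef(z)|\le C\sqrt s$.
- **Hanson–Wright.** $|z^TMz-\operatorname{tr}M|\le C(\|M\|_F\sqrt s+\|M\|s)$.
- **Anderson.** For any matrix $M$ and any independent vector $y$, $\|Mz+y\|$ is stochastically at least $\|Mz\|$.

## A Proof of Theorem 3.1

**Lemma A.1.** *W.h.p., $\|\Psi X\|$ and $\|X\Phi\|$ are at most $C\sqrt\nu$, all entries of $\Psi X$, $X\Phi$, $A^2X$ and $X/\kappa$ have modulus at most $\log m$, and*
$$\big\|q^{-1}(A^2X)\Phi^kX^T-\tau(\Phi^k)I\big\|_{\max}\lesssim n^{-1/2}\qquad(k=2,3).$$

*Proof.* The four matrices are centered Gaussian with covariance at most $4I$. A net argument gives the operator norm bounds, and a union bound gives the entrywise bounds. Entry $(i,i')$ of $(A^2X)\Phi^kX^T$ is the quadratic form in $Z$ with matrix
$$A\,(e_ie_{i'}^T\otimes\Phi^{k-1})\,(I\otimes\Phi)A^{-1}.$$
This matrix has norm at most $2$, rank at most $q$, and trace $1\{i=i'\}\operatorname{tr}\Phi^k$. Apply Hanson–Wright. ∎

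### A.1 The pilot

Let $(\mu_j,v_j)$ be the eigenpairs of $\Phi$, and put
$$S=\nu(I-V)=XWX^T,\qquad H=\sum_j(v_j^TWv_j)(\Psi+\mu_j+t)^{-1}V(\Psi+\mu_j+t)^{-1}.$$
The gradient of (2) in $B_1$ at the truth is $G=S-H$. Since $0\preceq S\preceq\nu$ and $S$ has rank at most $n$, we have $\operatorname{tr}S\le m$. The gradient need not be small, but the next lemma shows that it cannot point far downhill.

**Lemma A.2.** *W.h.p., $\langle G,\Psi-B_1\rangle\lesssim tm$ for all $B_1\succeq0$ with $\|B_1\|_{\rm col}\le1$.*

*Proof.* Put $\delta=t^4$, and note that $q^{-1/2}\le n^{-1/2}=t^7$.

*Step 1: an identity.* Let $c$ be a unit vector and $\lambda\ge0$, with $\|(\Psi-\lambda)c\|\le\delta$. Define
$$x=X^Tc,\quad W_c=\big(I+X^T(I-cc^T)X/\nu\big)^{-1},\quad y=x^TW_cx,\quad g=\operatorname{tr}\big[W_c(\Phi+\lambda+t)^{-2}\big].$$
The Sherman–Morrison formula gives $c^TVc=(1+y/\nu)^{-1}$ and $c^TSc=(c^TVc)y$. The vector $(\Psi+\mu_j+t)^{-1}c$ is within $\delta t^{-2}$ of $(\lambda+\mu_j+t)^{-1}c$, and both have norm at most $t^{-1}$. Also, $W_c-W$ has rank and norm at most one. Hence
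$$\big|c^TGc-(c^TVc)(y-g)\big|\le2q\delta t^{-3}+t^{-2}\le3qt.\tag{6}$$

*Step 2: $\langle G,\Psi\rangle\lesssim tm$.* Let $c$ run over an eigenbasis of $\Psi$, with eigenvalue $\lambda$. Then $x\sim\mathcal N(0,(\Phi+\lambda)^{-2})$ is independent of $W_c$. With $h=\lambda^2/(\lambda+t)^2$, the covariance of $\sqrt h\,x$ is at most $(\Phi+\lambda+t)^{-2}$. By Hanson–Wright, w.h.p. $hy-g\lesssim t^{-2}\sqrt q\le qt$ for all these $c$. Since $\lambda(1-h)\le2t$, (6) gives
$$\lambda\,c^TGc\lesssim t\,c^TSc+qt.$$
Summing over $c$ proves the claim.

*Step 3: a conditional mean of $G$ is nearly positive.* Realize $X=X_0+X_1$, where the summands are independent centered Gaussians with covariances $\max(A,\delta)^{-2}$ and $A^{-2}-\max(A,\delta)^{-2}$. The maximum is taken on eigenvalues. A bar will denote expectation given $X_1$. We claim that $\bar G\succeq-5qt$.

If $c$ is a unit eigenvector of $\Psi$ with eigenvalue above $\delta$, then $c^TX_1=0$. Multiplying $X$ on the left by $I-2cc^T$ therefore preserves its conditional law, and it conjugates $G$. Thus $c$ is an eigenvector of $\bar G$. It suffices to bound $c^T\bar Gc$ in two cases:

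- $c$ is such an eigenvector, and $\lambda$ is its eigenvalue;
- $c$ is a unit vector in the spectral subspace $\{\Psi\le\delta\}$, and $\lambda=0$.

Given $X_1$ and $(I-cc^T)X$, the quantities $W_c$ and $g$ are fixed. In both cases $x$ is conditionally Gaussian with precision
$$\sum_j\big(c^T\max(\Psi+\mu_j,\delta)^2c\big)v_jv_j^T\preceq(\Phi+\lambda+t)^2.$$
By Anderson's inequality, $y$ is stochastically at least $y'=x'^TW_cx'$, where $x'\sim\mathcal N(0,(\Phi+\lambda+t)^{-2})$. The variable $y'$ has mean $g$ and variance at most $2qt^{-4}$. So the conditional mean of $(g-y)_+$ is at most $\sqrt{2q}\,t^{-2}\le2qt$. With (6), this proves the claim. In particular $\langle\bar G,B_1\rangle\ge-5tm$.

*Step 4: concentration.* Given $X_1$, the matrix $X$ is a $\delta^{-1}$-Lipschitz function of a standard Gaussian vector. We have
$$\mathrm dV=-\nu^{-1}V(\mathrm dX\,X^T+X\,\mathrm dX^T)V,\qquad\|VX\|\le\sqrt\nu/2.$$
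So $V$, and likewise $W$, is $\nu^{-1/2}$-Lipschitz in $X$ for the Frobenius norm. Each entry of $H$ is then $2qt^{-2}\nu^{-1/2}$-Lipschitz, and w.h.p.
$$\|H-\bar H\|_{\max}\lesssim qt^{-6}n^{-1/2}=qt.$$

Next, $\mathrm d(c^TSc)=2c^TV\,\mathrm dX\,X^TVc$ and $\|X^TVc\|^2=\nu c^T(V-V^2)c\le c^TSc$. Thus $(c^TSc)^{1/2}$ is $\|c\|$-Lipschitz in $X$. Concentration for $c=e_i\pm e_j$ and polarization give, w.h.p.,
$$|S_{ij}-\bar S_{ij}|\lesssim\delta^{-1}\big(\bar S_{ii}^{1/2}+\bar S_{jj}^{1/2}\big)+\delta^{-2}\qquad\text{for all }i,j.$$
Since $\sum_i\bar S_{ii}^{1/2}\le\sqrt{pm}=m/\sqrt q$ and $\|B_1\|_{\rm col}\le1$, we obtain
$$|\langle G-\bar G,B_1\rangle|\lesssim m\big(t+\delta^{-1}q^{-1/2}+\delta^{-2}q^{-1}\big)\le3tm.$$
Steps 2–4 together prove the lemma. ∎

**Lemma A.3.** *W.h.p., the solution of (2) satisfies $\tau((B_1-\Psi)^2)+\tau((B_2-\Phi)^2)\lesssim n^{-1/56}$.*

*Proof.* Put $\Delta_1=B_1-\Psi$, $\Delta_2=B_2-\Phi$, $\Delta=\Delta_1\oplus\Delta_2$, and $\Gamma=(A+t)^{-1}(V\otimes W)(A+t)^{-1}$. By the resolvent identity, the objective at $(B_1,B_2)$ minus the objective at the truth equals the two gradient terms plus
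$$\operatorname{tr}\big[\Gamma\Delta(A+\Delta+t)^{-1}\Delta\big]\ge\tfrac13\operatorname{tr}(\Gamma\Delta^2).$$
The truth is feasible, so Lemma A.2 and its transposed version give $\tau(\Gamma\Delta^2)\lesssim t$.

By Lemma A.1, $\Psi V^{-1}\Psi=\Psi^2+\Psi XX^T\Psi/\nu\preceq C$. Hence $V\succeq\Psi^2/C$, and similarly $W\succeq\Phi^2/C$. It follows that $\Gamma\succeq(\Psi^2\otimes\Phi^2)/C$.

Let $s_1=\tau(\Psi^2\Delta_1)/\tau(\Psi^2)$ and $s_2=\tau(\Phi^2\Delta_2)/\tau(\Phi^2)$. Write $\Delta=(\Delta_1-s_1)\oplus(\Delta_2-s_2)+(s_1+s_2)$ and expand $\tau((\Psi^2\otimes\Phi^2)\Delta^2)$. The cross terms vanish. As $\tau(\Psi^2),\tau(\Phi^2)\ge\gamma^2$, we get
$$\tau\big(\Psi^2(\Delta_1-s_1)^2\big)+\tau\big(\Phi^2(\Delta_2-s_2)^2\big)+(s_1+s_2)^2\lesssim t.\tag{7}$$

Let $r=t^{1/4}\le\gamma/2$, and let $\Pi$ be the spectral projection of $\Psi$ onto $(r,1]$. Then $\tau(\Pi)\ge\gamma/2$ by (A2), and $\tau(\Pi(\Delta_1-s_1)^2)\lesssim r^2$ by (7). The trace constraint gives
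$$\frac1n\ge\tau(\Delta_1)=s_1\tau(\Pi)+\tau\big(\Pi(\Delta_1-s_1)\big)+\tau(\Pi^\perp B_1)-\tau(\Pi^\perp\Psi).$$
Hence $s_1\tau(\Pi)+\tau(\Pi^\perp B_1)\lesssim r$. Since $B_1\succeq0$, this yields $s_1\lesssim r$, and by symmetry $s_2\lesssim r$. Now (7) gives $|s_1|\lesssim r$, and therefore $\tau(\Pi^\perp B_1^2)\le\tau(\Pi^\perp B_1)\lesssim r$. Finally,
$$\tau(\Delta_1^2)\le\tau(\Pi\Delta_1^2)+2\tau(\Pi^\perp B_1^2)+2r^2\lesssim r=n^{-1/56}.$$
The same argument applies to $\Delta_2$. ∎

### A.2 The nodewise step

The next lemma is deterministic, so $\hat F$ may depend on the data.

**Lemma A.4.** *Let $\sigma\in[0,1]$, $P=\Psi-\sigma$, $F=\Phi+\sigma$ and $\tau_k=\tau(F^k)$. Let $R\ge1$ and $\epsilon\le\gamma^2/C$. Suppose that*

1. *$\|PU\|_{\max}\le R$ and $\|UF\|_{\max}\le R$;*
2. *$\|q^{-1}(A^2U)F^kU^T-\tau_kI\|_{\max}\le\epsilon$ for $k=2,3$;*
3. *$\|\hat F\|_{\rm col}\le4$ and $R^2\|\hat F-F\|_{\rm av}\le\epsilon$.*

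*Then $\hat P=\mathrm{Rows}(U,\hat F,R,\epsilon)$ satisfies $\|\hat P-P\|\lesssim(R^2\epsilon)^{1/4}$.*

*Proof.* Put $D=\hat F-F$ and $M_k=q^{-1}UF^kU^T$. For any vector $x$,
$$\|x^T\hat F\|_\infty\le4\|x\|_\infty,\qquad\|x^TD\|\le\sqrt q\,\|x\|_\infty\|D\|_{\rm av}.$$
Also $|\tau(BD)|\le\|B\|_{\rm col}\|D\|_{\rm av}$ for any matrix $B$. The identity $\hat F^k-F^k=\sum_{l<k}\hat F^lDF^{k-1-l}$ therefore gives, for $k\le5$,
$$|c^T(\hat M_k-M_k)e|\le C\epsilon\|c\|_U\|e\|_U,\qquad|\hat\tau_k-\tau_k|\le C\epsilon.\tag{8}$$
Since $A=P\oplus F$, hypothesis 2 reads
$$\|P^2M_k+2PM_{k+1}+M_{k+2}-\tau_kI\|_{\max}\le\epsilon\qquad(k=2,3).\tag{9}$$
Hypothesis 1 gives $\|Pc\|_U\le2\|c\|_1$ for all $c$.

Let $T=\tau_2P^2+2\tau_3P$. The triple $c_j=P^jTe_i$ has $\|c_j\|_U\le192$. By (8) and (9), it is feasible for (3) when $C_1$ is large enough.

Now take any feasible triple. Put $h_1=c_1-Pc_0$ and $h_2=c_2-P^2c_0$, so that $\|h_j\|_U\le C$. Comparing the constraint with (8) and (9) gives
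$$|(h_2^TM_k+2h_1^TM_{k+1})e|\le C\epsilon\|e\|_U\qquad(k=2,3).$$
For $w=FU^Th_2+2F^2U^Th_1$, it follows that
$$q^{-1}\|w\|^2=(h_2^TM_2+2h_1^TM_3)h_2+2(h_2^TM_3+2h_1^TM_4)h_1\le C\epsilon.$$
By hypothesis 2, the vector $q^{-1}(A^2U)Fw$ is entrywise within $C\epsilon$ of $\tau_2h_2+2\tau_3h_1$. The entries of $(A^2U)F=A^2(UF)$ are at most $4R$ in modulus. By Cauchy–Schwarz, $\|\tau_2h_2+2\tau_3h_1\|_\infty\le CR\sqrt\epsilon$.

On the whole feasible set, the objective of (3) is thus within $CR\sqrt\epsilon$ of
$$\tfrac12\|c_0\|^2-(Tc_0)_i=\tfrac12\|c_0-Te_i\|^2-\tfrac12\|Te_i\|^2.$$
So the optimal $c_0$ satisfies $\|c_0-Te_i\|\le C_2\beta$, where $\beta=(R^2\epsilon)^{1/4}$; this fixes $C_2$. Thresholding removes all entries outside the support of $T$, which has at most $d^2$ entries per row. Hence $\|\hat T-T\|\lesssim\beta$.

Finally, let
$$J=\tau_2P+\tau_3=q^{-1}\sum_j(\mu_j+\sigma)^2(\Psi+\mu_j)\succeq\gamma^3,\qquad\hat J=(\hat\tau_2\hat T+\hat\tau_3^2)_+^{1/2}.$$
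Then $J^2=\tau_2T+\tau_3^2$, so $\|\hat J^2-J^2\|\lesssim\beta$. The formula $\hat J-J=\int_0^\infty e^{-s\hat J}(\hat J^2-J^2)e^{-sJ}\,ds$ gives $\|\hat J-J\|\lesssim\beta$. The lemma follows from (8) and $\hat\tau_2\ge\gamma^2/2$. ∎

*Proof of Theorem 3.1.* Keeping the $d$ largest entries of a column of $B_2$ at most doubles its Euclidean distance to the corresponding column of $\Phi$. The difference then has at most $2d$ nonzero entries. So Lemma A.3 gives $\|\hat F-\Phi\|_{\rm av}\lesssim n^{-1/112}$. Together with Lemma A.1, this verifies the hypotheses of Lemma A.4 for $\sigma=0$, $U=X$, $R=\log m$ and $\epsilon=n^{-1/120}$. Thus $\|\hat\Psi-\Psi\|\lesssim n^{-1/480}$ w.h.p., and the same holds for $\Phi$. The sum of the errors is at most $n^{-1/500}$, which is below $\theta/2$ when $n\ge(L/\theta)^C$. ∎

## B Proofs of Theorem 3.2 and Corollary 3.4

The first lemma uses the likelihood ratio method of Wong and Shen (1995). We state it in the setting of Corollary 3.4, with $\ell(B)=\frac12\sum_s\|BX^s\|_F^2-N\log\det B$.

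**Lemma B.1.** *Let $\mathcal F$ be the set of positive definite sums $B=\bigoplus_kB_k$ whose symmetric factors have at most $d$ nonzero entries per row and $\|B_k\|_{\rm col}\le1$. With probability at least $1-2(Nm)^{-3}$, every $\check A\in\mathcal F$ with $\ell(\check A)\le\ell(A)+1$ satisfies (5).*

*Proof.* Fix $B$ with $0\prec B\preceq K$. The Hellinger affinity $\rho$ of $\mathcal N(0,A^{-2})$ and $\mathcal N(0,B^{-2})$ satisfies
$$-2\log\rho=\log\det\frac{A^2+B^2}2-\log\det A-\log\det B\ge\frac{\|A-B\|_F^2}{4K^2}.$$
Here we used $(A^2+B^2)/2\succeq((A+B)/2)^2$ and the $K^{-2}$-strong concavity of $\log\det$ on $\{0\prec B\preceq K\}$. Markov's inequality for the square root of the likelihood ratio gives
$$\mathbb P\{\ell(B)\le\ell(A)+1\}\le2\exp\big(-N\|A-B\|_F^2/(8K^2)\big).\tag{10}$$

With probability at least $1-(Nm)^{-3}$ we have $\sum_s\|X^s\|_F^2\le\kappa^2(Nm)^4$. On this event, $\ell$ is $(Nm\kappa)^C$-Lipschitz on the convex set $\{A/2\preceq B\preceq K\}$. That set contains all midpoints $(A+B)/2$ with $B\in\mathcal F$. By counting supports and rounding entries, these midpoints have a net of radius $\frac12(Nm\kappa)^{-C}$ and log-cardinality at most $C'd(\sum_km_k)\log(Nm\kappa)$.

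By convexity, $\ell((A+\check A)/2)\le\ell(A)+1/2$. The nearest net point $B$ therefore has $\ell(B)\le\ell(A)+1$. A union bound in (10) shows that all such net points satisfy (5). Hence so does $\check A$, with a larger constant. ∎

The next lemma uses the coding device of Besag (1974).

**Lemma B.2.** *Let $U$ be $X$ clipped to $[-\Lambda,\Lambda]$, and let $F=\Phi+\sigma$ with $\sigma\in[0,1]$ fixed. W.h.p., either $X$ has a heavy row or*
$$\|q^{-1}(A^2U)F^kU^T-\tau(F^k)I\|_{\max}\lesssim n^{-3/40}\qquad(k=2,3).$$

*Proof.* Fix $i,i',k$, and define
$$\xi_j=(A^2X)_{ij}(UF^k)_{i'j}-1\{i=i'\}(F^k)_{jj}1\{|X_{ij}|\le\Lambda\}.$$
Given all entries other than $X_{ij}$, the variable $(A^2X)_{ij}$ is minus the derivative of the conditional log-density. It is centered Gaussian with variance at most $4$. Integration by parts shows that $\xi_j$ has conditional mean zero. Since $\|UF^k\|_{\max}\le8\Lambda$, it is conditionally sub-Gaussian with parameter $C\Lambda$.

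Color the columns with $d^3$ colors so that columns within distance $3$ in the graph of $\Phi$ get different colors. Fix a color, and condition on all entries except the $X_{ij}$ with $j$ of that color. These entries are conditionally independent, and each $\xi_j$ of that color depends on only one of them. Hoeffding's inequality and a union bound give $|\sum_j\xi_j|\lesssim\Lambda\sqrt q$ w.h.p., for all $i,i',k$.

Suppose now that no row is heavy. Since $A^2Y=\Psi^2Y+2\Psi Y\Phi+Y\Phi^2$, the $i$th rows of $A^2U$ and $A^2X$ differ in at most $3d^2qn^{-1/8}$ places. By Lemma A.1, each difference is at most $5\Lambda$. Removing the indicator $1\{|X_{ij}|\le\Lambda\}$ changes $\sum_j\xi_j$ by at most $8qn^{-1/8}$. After division by $q$, the total error is $\lesssim\Lambda n^{-1/2}+\Lambda^2n^{-1/8}\lesssim n^{-3/40}$. ∎

*Proof of Theorem 3.2.* One grid point satisfies the hypothesis of Theorem 3.1, so w.h.p. the true graphs appear in Step 1. Then $\ell(\check A)\le\ell(A)+1$, and Lemma B.1 gives the first claim.

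Assume (4), so that $\log(m\kappa)\lesssim1$. Put $\sigma=1-\tau(\Phi)$, $F=\Phi+\sigma$ and $D=\hat F-F$. The matrix $D$ is the traceless part of $\check\Phi-\Phi$. It is symmetric and has at most $2d$ nonzero entries per row. The scalar part and the two traceless parts of a Kronecker sum are orthogonal, so the first claim gives
$$\|D\|_{\rm av}+|\tau(\check A-A)|\lesssim n^{-1/2}.\tag{11}$$

*No heavy row.* By Lemma B.2 and (11), Lemma A.4 applies with $R=2\Lambda$ and $\epsilon=n^{-1/45}\Lambda^{-2}$, because $1/45+1/20<3/40$. Thus $\|\hat P-(\Psi-\sigma)\|\lesssim n^{-1/180}$.

*A heavy row $x^T$.* Let $l_*=\lfloor\log(n^{1/8}/2)/\log(10d)\rfloor$. Then $k_{l_*}\le qn^{-1/8}$, so $x_{(k_{l_*})}>\Lambda$. Since $\log(10d)\le4.4\log d$ and $n\ge d^C$, we have $l_*\ge\log n/(40\log d)$. Hence $n^{l_*/8}\ge\kappa$ by (4).

If the test in Step 3 failed for every $l<l_*$, we would have $x_{(k_0)}>\kappa\Lambda$, contradicting Lemma A.1. So Step 3 selects some $l<l_*$.

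Call $j$ exceptional if $\|De_j\|_1>n^{-1/4}$, or if the support of $De_j$ meets the $k_l$ entries of $x$ of largest modulus. By (11), at most $k_0+2dk_l<k_{l+1}/2$ indices are exceptional. Every other index $j$ among the top $k_{l+1}$ satisfies
$$|(x^TD)_j|\le n^{-1/4}x_{(k_l)}\le n^{-1/8}|x_j|,\qquad|(x^T\Phi)_j|\le\log m,\qquad|x_j|>\Lambda.$$
As $x^T\hat F=\sigma x^T+x^T\Phi+x^TD$, the median obeys $|\hat\sigma-\sigma|\lesssim n^{-1/40}$. Therefore $\|\hat F-\hat\sigma-\Phi\|_{\rm av}\lesssim n^{-1/40}$. Lemmas A.1 and A.4, with shift zero, now give $\|\hat P-\Psi\|\lesssim n^{-1/180}$.

In both cases, the traceless parts of $\hat P$ and $\Psi$ differ by $\lesssim n^{-1/180}$ in operator norm. The same holds for $\hat P'$ and $\Phi$. This gives exact recovery and, with (11), the bound on $\|\hat A-A\|$. ∎

*Proof of Corollary 3.4.* Keep $2^{\lfloor\log_2N\rfloor}$ samples, and index them by extra modes of size $2$ with zero factors. Assign the modes one at a time, the original ones first, to whichever of two groups has the smaller product of sizes. Each group receives an original mode, and the ratio of the two products never exceeds $\max_km_k$. The data become one matrix whose shorter side is at least $\sqrt{n_*/2}$.

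After multiplication by $K$, this matrix solves (1), and its factors are the Kronecker sums of the two groups divided by $K$. They satisfy (A1)–(A3) with parameters $(Kd,\gamma/K,\theta/K)$, and $\kappa$ is replaced by $2\kappa$. Theorem 3.1 or 3.2 recovers their graphs, which determine the graphs of all the $\Psi_k$. Now minimize $\ell$ over factors $B_k\succeq0$ with $\|B_k\|_{\rm col}\le1$ and off-diagonal support in these graphs, and apply Lemma B.1. ∎

## C Proof of Theorem 3.3

We construct two priors on the class, with different graphs, under which the laws of $X$ are within $C/n$ in total variation.

*Step 1: base matrices.* Split the coordinates into $n/3$ blocks of size $3$. In block $j$, use the orthonormal basis
$$f_j=(1,1,1)/\sqrt3,\qquad g_j=(1,-2,1)/\sqrt6,\qquad g_j'=(1,0,-1)/\sqrt2.$$
Arrange the blocks breadth first in a tree with root $1$ and branching number $b=\lfloor d/3\rfloor-2$. Since $b^4\ge d$, its depth $h$ is at most $1+4\log n/\log d$.

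Let $\Theta$ be the symmetric matrix with root block
$$\frac16\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{pmatrix}=\frac12g_1g_1^T+\frac16g_1'g_1'^T,$$
with all other diagonal blocks equal to $I/2$, and with block $g_jg_k^T/(8d)$ for each pair of tree neighbors $j,k$. All remaining blocks are zero. For $s\in\{0,\pm1/12\}$, put $\Theta_s=\Theta+s(I-f_1f_1^T)$.

A block has at most $b+1\le d/3-1$ neighbors. The off-diagonal blocks therefore contribute at most $1/24$ to the operator norm and at most $1/18$ to each absolute row sum. The following properties result:

- $\Theta_sf_1=0$, and $\Theta_s\succeq1/24$ on $f_1^\perp$.
- Each row has at most $d$ nonzero entries, $\|\Theta_s\|_{\rm col}\le5/6$, and $\tau(\Theta_s)\ge5/12-C/n$.
- Every entry of a tree-edge block is nonzero, and every nonzero off-diagonal entry has modulus at least $1/(48d)$.
- $(\Theta_s)_{13}=-s/3$.

*Step 2: a random null vector.* Work in the basis $\{f_j,g_j,g_j'\}$, with $f_1$ as coordinate $1$. Give every coordinate $i$ a level $l(i)$, and every $i\ne1$ a parent $\pi(i)$, as follows.

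- The level of $f_j$ is the depth of block $j$. Its parent is $f_k$, where $k$ is the tree parent of $j$.
- The level of $g_j$ and $g_j'$ is $h+1$. Their parent is $f_k$ for some tree neighbor $k$ of $j$.

Let $\eta=n^{-3}$. Set $u_1=1$, and draw the other $u_i$ independently and uniformly from $[\eta^{l(i)},2\eta^{l(i)}]$. Then $u_i/u_{\pi(i)}\le2\eta$. In this basis the off-diagonal entries of $\Theta_s$ join only coordinates of equal level, so $|(\Theta_su)_i|\le Cu_i$. Also $(\Theta_su)_1=0$.

We seek a scalar $z$ and a symmetric matrix $\Xi$ with $(\Theta_s+\Xi+z)u=0$. The only nonzero entries of $\Xi$ will be $\Xi_{i,\pi(i)}=\Xi_{\pi(i),i}=y_iu_i/u_{\pi(i)}$. With the convention $y_1=0$, the equations are
$$z+y_i+\sum_{k:\,\pi(k)=i}y_k(u_k/u_i)^2=-(\Theta_su)_i/u_i\qquad(1\le i\le n).$$
Without the sum, this system has an inverse of $\ell_\infty$ norm $2$. The sum is a perturbation of norm at most $4n\eta^2$. So there is a unique solution, and $|y_i|\le C$. The first equation then gives $|z|\le Cn\eta^2$. Hence $\|\Xi+z\|_F\le C\sqrt n\,\eta$.

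Put $\varepsilon=n^{-4}\eta^{h+1}$ and $\Theta_s(u)=\Theta_s+\Xi+z+\varepsilon/2$. This matrix has eigenvector $u$ with eigenvalue $\varepsilon/2$. By Weyl's inequality, its other eigenvalues exceed $1/25$. In the original coordinates, $\Xi$ is supported on the tree-edge blocks. As $d\le n$, the matrix $\Theta_s(u)$ has the same graph as $\Theta_s$ and satisfies (A1)–(A3) with the stated parameters.

For $\sigma\in\{0,1/12\}$, the prior is
$$\Psi=\Theta_\sigma(u),\qquad\Phi=\Theta_{-\sigma}(v),$$
where $v$ is an independent copy of $u$. Then $\kappa=2/\varepsilon\le n^{3h+8}$, so $\log\kappa\le23\log^2n/\log d$. The edge $\{1,3\}$ is present exactly when $\sigma\ne0$.

*Step 3: a simpler observation.* Continue in the basis of Step 2. Let $T_u=I+(u-e_1)e_1^T$, and define
$$A_\circ=\Theta_\sigma\oplus\Theta_{-\sigma}+\varepsilon,\qquad X_\circ=A_\circ^{-1}Z,\qquad\tilde X=T_uX_\circ T_v^T.$$
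Then $A\tilde X=MZ$, where $M=A(T_u\otimes T_v)A_\circ^{-1}$. Since $A(uv^T)=\varepsilon uv^T$, the operator $M$ maps $e_1e_1^T$ to $uv^T$. On the orthogonal complement of $e_1e_1^T$, the norm of $A_\circ^{-1}$ is at most $24$. The quantities $\|A-A_\circ\|$, $\|T_u-I\|$ and $\|T_v-I\|$ are at most $C\sqrt n\,\eta$. It follows that
$$\|M-I\|_F\le n\|M-I\|\le Cn^{3/2}\eta.$$
By Pinsker's inequality, $Z$ and $MZ$ are within $C/n$ in total variation. The same therefore holds for $X$ and $\tilde X$, given $u$ and $v$.

*Step 4: the prior hides $\sigma$.* Write
$$X_\circ=\begin{pmatrix}\zeta&r^T\\c&Y\end{pmatrix},\qquad u=(1,\xi),\qquad v=(1,\xi').$$
The variables $\zeta,r,c,Y,\xi,\xi'$ are independent, and $\zeta\sim\mathcal N(0,\varepsilon^{-2})$. The shifts $\sigma$ and $-\sigma$ cancel on the block $Y$, so only the laws of $r$ and $c$ depend on $\sigma$.

Define $\hat\xi=\xi+c/\zeta$, $\hat\xi'=\xi'+r/\zeta$ and $\hat Y=Y-cr^T/\zeta$. Direct multiplication gives
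$$\tilde X=\zeta\begin{pmatrix}1\\\hat\xi\end{pmatrix}\begin{pmatrix}1\\\hat\xi'\end{pmatrix}^T+\begin{pmatrix}0&0\\0&\hat Y\end{pmatrix}.$$

With probability at least $1-C/n$, we have $|\zeta|\ge1/(n\varepsilon)$ and $\|c\|,\|r\|\le n$. Condition on such values. Then $\hat\xi$ and $\hat\xi'$ are translates of $\xi$ and $\xi'$ by vectors of $\ell_1$ norm at most $n^3\varepsilon$. Both $\xi$ and $\xi'$ are uniform on a box with sides at least $\eta^{h+1}$. Each translation therefore costs at most $n^3\varepsilon/\eta^{h+1}=1/n$ in total variation. The Gaussian matrix $Y$ has covariance at least $I/4$ and is translated by at most $n^3\varepsilon$ in Frobenius norm, which costs at most $C/n$.

Thus $(\zeta,\hat\xi,\hat\xi',\hat Y)$ is within $C/n$ in total variation of $(\zeta,\xi,\xi',Y)$, whose law does not depend on $\sigma$. With Step 3, the two mixture laws of $X$ are within $C/n$ of each other. Every test between the priors therefore errs with probability at least $1/2-C/n$ at some parameter in the class.

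A correct graph determines $\sigma$, which proves the first claim. Any two operators $A$ drawn from different priors are at distance at least $1/12-C/n>2/25$ in operator norm. An estimate with error below $1/25$ therefore also determines $\sigma$, which proves the second. ∎
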